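# Conjunctive Queries on Probabilistic Graphs: A Trichotomy for Combined Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Amarilli, Monet and Senellart determined the combined complexity of the probabilistic graph homomorphism problem for a finite list of classes, built from paths and trees. They asked whether there is a general dichotomy, and what happens when all probabilities are $1/2$.

We extend their classification to infinitely many classes on both sides. We fix a finite set of labels. Queries are the labeled orientations, all of them or only the connected ones, of any class of undirected graphs closed under subgraphs. Instances are the labeled orientations of any class that is closed under topological minors or defined by finitely many forbidden subgraphs. For every such pair, explicit criteria place the problem in one of three cases: it is equivalent to its non-probabilistic version; it is #P-hard but has an FPRAS; or it is #P-hard and has no FPRAS unless RP = NP. For connected queries that include all two-way paths, the only causes of #P-hardness are combs and spiders in the instances. All our lower bounds hold when every probability is $1/2$. In particular, every hard case of the original classification stays hard without weights, on instances of maximum degree 3.

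## 1 Introduction

In a tuple-independent database, each fact is present with a given probability, independently of the others. Evaluating a Boolean query means computing the probability that it holds. For a fixed query this task is well understood. Dalvi and Suciu [11] classified the unions of conjunctive queries, and on the instance side the relevant parameter is treewidth [4, 5].

Much less is known in *combined complexity*, where the query is part of the input. Amarilli, Monet and Senellart [1] phrased the question, for conjunctive queries on binary signatures, as the *probabilistic graph homomorphism problem* $\mathsf{PHom}(\mathcal G,\mathcal H)$. The input is a query graph $G\in\mathcal G$ and an instance graph $H\in\mathcal H$ with edge probabilities. The output is the probability that $G$ has a homomorphism to a random subgraph of $H$. They classified this problem for one-way paths ($\mathsf{1WP}$), two-way paths ($\mathsf{2WP}$), downward trees ($\mathsf{DWT}$), polytrees ($\mathsf{PT}$), connected graphs, and disjoint unions of these. For example, connected queries are tractable on paths and #P-hard on polytrees. This leads to our question: *where does the border lie when the classes are not taken from a fixed list?*

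**Related work.** Amarilli, van Bremen, Gaspard and Meel [2] studied approximation for the connected classes of [1] and for acyclic instances. They showed that most hard cases have no fully polynomial randomized approximation scheme (FPRAS) unless RP = NP. The reductions of [1, 2] on paths and trees use edges of probability 1. The unweighted case, where all probabilities are $1/2$, has been studied for fixed queries [6, 7]. Amarilli, Monet and Sagar [3] recently showed how to compute the probability of a long walk on instances of bounded treewidth. Their algorithm gives one of the upper bounds in Table 1.

We borrow several ideas:

- The oriented paths of Section 3.1 come from Bulín, Delić, Jackson and Niven [10].
- Nešetřil and Ossona de Mendez [18] showed that graphs of bounded treedepth fall into finitely many homomorphism classes.
- Our treatment of forbidden subgraphs follows Johnson et al. [15].
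- Lemma 4.3 is in the spirit of the star–comb lemma [12].
- Interpolation over subdivisions is a standard technique [22], as is the use of modular arithmetic to remove weights [23].

**Problem statement.** Fix a finite non-empty set $\sigma$ of labels. For a class $\mathcal C$ of simple undirected graphs, $\vec{\mathcal C}$ is the class of graphs obtained by giving each edge one direction and one label. Thus paths give $\mathsf{2WP}$ and trees give $\mathsf{PT}$.

We study instance classes $\vec{\mathcal C}$ where $\mathcal C$ is *admissible* (Definition 2.1). Every class closed under topological minors is admissible, and hence so is every minor-closed class. Every class defined by finitely many forbidden subgraphs is also admissible.

We say that $\mathcal C$ *hosts* a graph if that graph is a topological minor of a member of $\mathcal C$. Three families of trees will matter:

- The *$k$-comb* is a path on $k$ vertices with a pendant edge at each vertex.
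- The *long $k$-comb* has pendant paths of $k$ edges instead.
- The *$k$-spider* consists of $k$ paths of $k$ edges sharing one end.

**Results.** Let $\mathsf{Hom}(\mathcal G,\mathcal H)$ be the non-probabilistic problem of deciding whether $G$ has a homomorphism to $H$. Our main result is the following.

**Theorem 1.1.** *Let $\mathcal Q$ be a class of undirected graphs closed under subgraphs, and let $\mathcal C$ be admissible. Let $\mathcal G$ be either $\vec{\mathcal Q}$ or the class of connected graphs of $\vec{\mathcal Q}$. In the first case, call $\mathcal C$ rich if it hosts all paths. In the second case, call $\mathcal C$ rich if it hosts all combs or hosts all spiders.*

1. *If $\mathcal Q$ contains all paths and $\mathcal C$ is rich, then $\mathsf{PHom}(\mathcal G,\vec{\mathcal C})$ is #P-hard and has no FPRAS unless RP = NP.*
2. *If $\mathcal Q$ contains the two-edge path but not all paths, and $\mathcal C$ has unbounded treewidth, then the problem is #P-hard and has an FPRAS.*
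3. *In all other cases, the problem is polynomial-time Turing equivalent to $\mathsf{Hom}(\mathcal G,\vec{\mathcal C})$. It is then in PTIME whenever $\mathcal Q$ has bounded treewidth.*

*The lower bounds hold even when all probabilities are $1/2$.*

Since $\mathsf{Hom}$ is in NP, the problems in the third case are not #P-hard unless the polynomial hierarchy collapses [21].

We also treat the query classes of [1], some of which constrain edge directions. We say *labeled* when $|\sigma|>1$ and *unlabeled* when $|\sigma|=1$, and $\bigsqcup$ denotes disjoint unions.

**Theorem 1.2.** *Let $\mathcal C$ be admissible and let $\mathcal G$ be a query class from Table 1. For labeled $\mathsf{1WP}$, assume that $\mathcal C$ consists of forests. If the condition in the table holds, then $\mathsf{PHom}(\mathcal G,\vec{\mathcal C})$ is #P-hard, even when all probabilities are $1/2$. Otherwise it is in PTIME, except for $\mathsf{Connected}$ and $\mathsf{All}$, where it is equivalent to $\mathsf{Hom}(\mathcal G,\vec{\mathcal C})$.*

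| Queries | Condition on $\mathcal C$ | Hardness | Upper bound |
|---|---|---|---|
| $\bigsqcup\mathsf{2WP}$, $\bigsqcup\mathsf{PT}$, $\mathsf{All}$; labeled $\bigsqcup\mathsf{1WP}$ and $\bigsqcup\mathsf{DWT}$ | hosts all paths | 3.2, 3.3 | 3.5 |
| $\mathsf{2WP}$, $\mathsf{PT}$, $\mathsf{Connected}$; labeled $\mathsf{DWT}$ | hosts all combs or all spiders | 4.1, 5.3, 5.4 | 4.4 |
| labeled $\mathsf{1WP}$ (forests only) | hosts all long combs or all spiders | 5.3 | 5.5 |
| unlabeled $\mathsf{1WP}$, $\mathsf{DWT}$ and their unions | has unbounded treewidth | 5.2 | 5.6, from [3] |

*Table 1: The border for each query class. Numbers refer to propositions.*

For example, polytree queries are tractable on cycles, on trees with a bounded number of leaves, and on the subdivisions of any fixed graph. Labeled one-way paths are tractable on caterpillars, whereas unlabeled two-way paths are hard there.

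The same reductions settle the unweighted case raised in [1].

**Theorem 1.3.** *Every case of $\mathsf{PHom}$ that is #P-hard in the classification of [1] remains #P-hard when all probabilities are $1/2$ and the instance has maximum degree at most 3.*

Section 2 gives the definitions. Section 3 treats disconnected queries, Section 4 connected queries, and Section 5 connected queries with one-way edges. Section 6 derives the three theorems.

## 2 Preliminaries

**Graphs and homomorphisms.** Queries and instances are non-empty directed graphs in which each edge carries one label from $\sigma$. A *homomorphism* is a map on vertices that preserves edges and their labels. We write $G\leadsto H$ when one exists. Two graphs are *equivalent* if each has a homomorphism to the other. Degree, connectivity, treewidth and paths refer to the underlying undirected graph unless we say otherwise. We write $[n]=\{1,\dots,n\}$.

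A *height function* assigns integers to vertices so that the height increases by 1 along each edge. Every polytree has one. If two graphs have height functions and the first is connected, then a homomorphism from the first to the second shifts all heights by the same constant.

**Probabilistic graphs.** A probabilistic graph $(H,\pi)$ has a rational probability $\pi(e)$ on each edge. A *possible world* keeps all vertices, and keeps each edge $e$ independently with probability $\pi(e)$.

We write $\mathsf{PHom}_{1/2}$ for the restriction of $\mathsf{PHom}$ to $\pi\equiv 1/2$. It amounts to computing the number $\#(G,H)$ of possible worlds $H'$ with $G\leadsto H'$. Reductions are polynomial-time Turing reductions. An FPRAS returns, with probability at least $3/4$, an estimate of relative error at most $\varepsilon$, in time polynomial in the whole input and in $1/\varepsilon$. Statements that do not mention labels hold for every $\sigma$.

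**Graph classes.** A $\mathsf{2WP}$ is a labeled orientation of a path. It is a $\mathsf{1WP}$ if all its edges point the same way, and we then identify it with its word of labels. A $\mathsf{PT}$ is a labeled orientation of a tree. It is a $\mathsf{DWT}$ if all its edges point away from a root. $\mathsf{Connected}$ and $\mathsf{All}$ are the classes of all connected graphs and of all graphs.

An undirected graph $F$ is a *topological minor* of $F'$ if a subdivision of $F$ is a subgraph of $F'$.

**Definition 2.1.** An undirected graph is *$g$-spread* if it has maximum degree at most 3, it has no cycle on at most $g$ vertices, and its vertices of degree 3 are pairwise at distance at least $g$. A class $\mathcal C$ is *admissible* if it is closed under subgraphs and, for some $g\ge1$, contains every $g$-spread graph that it hosts.

**Lemma 2.2.** *A class that is closed under topological minors, or is defined by finitely many forbidden subgraphs, is admissible.*

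*Proof.* The first case is immediate. In the second, let $g$ bound the number of vertices of the forbidden graphs. Suppose that a hosted $g$-spread graph contains a forbidden graph $F$. Each component of $F$ is then a tree with at most one vertex of degree greater than 2, so every subdivision of $F$ contains $F$. As $F$ is hosted, some member of the class contains $F$, a contradiction. ∎

From now on, $\mathcal C$ is admissible and $g$ is its constant. A subdivision of a path or spider contains that path or spider. Hence $\mathcal C$ contains every path and spider that it hosts.

**Known results.** We use the following facts.

- **(K1)** $\mathsf{Hom}$ is in PTIME for queries of bounded treewidth, even if the images of some vertices are prescribed [14].
- **(K2)** For a fixed query, $\mathsf{PHom}$ is in PTIME on instances of bounded treewidth [4]. On all instances it has an FPRAS, because it is the probability of a DNF formula of polynomial size [16].
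- **(K3)** $\mathsf{PHom}(\mathsf{Connected},\mathsf{2WP})$ is in PTIME [1, Proposition 4.11].
- **(K4)** A class of unbounded treewidth hosts every planar graph of maximum degree at most 3 [20, 12].
- **(K5)** Counting vertex covers, or equivalently independent sets, is #P-hard on bipartite graphs [19] and on loopless planar 3-regular multigraphs [24]. On general graphs it has no FPRAS unless RP = NP [13]. Counting edge covers is #P-hard [17].

## 3 Disconnected Case

We first allow disconnected queries. The border is then whether the instances contain long paths.

### 3.1 Hardness Results

We write two-way paths as sequences of arrows, all with the same label. We concatenate them by juxtaposition, and $\overline Z$ denotes $Z$ read backwards. Fix $N$ and let $h=2N+1$. Following [10], for $I\subseteq[N]$ we define the *slope*
$$Z_I=\ \rightarrow B_1\rightarrow B_2\ \cdots\ \rightarrow B_N\rightarrow,$$
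where $B_i$ is $\rightarrow$ if $i\in I$, and is $\rightarrow\leftarrow\rightarrow$ otherwise. Its first vertex, the *foot*, has height 0. Its last vertex, the *summit*, has height $h$. All other heights lie strictly in between.

A *range* is a graph obtained from disjoint slopes by identifying some feet with each other and some summits with each other.

**Lemma 3.1.** *If $I\subseteq J$, then $Z_I$ maps onto $Z_J$, foot to foot and summit to summit. Conversely, the image of any homomorphism from $Z_I$ to a range is a whole slope $Z_J$ with $I\subseteq J$.*

*Proof.* For the first claim, fold $B_i$ onto a single edge for each $i\in J\setminus I$.

For the second, both graphs have heights from 0 to $h$, so the homomorphism preserves heights. The inner vertices of $Z_I$ form a connected set and are sent to no foot or summit. They therefore go to a single slope $Z_J$, and so do the two end edges. The image is connected and contains both ends of $Z_J$, so it is all of $Z_J$. Finally, a slope $Z_K$ has a directed path from height $2i-2$ to height $2i+1$ exactly when $i\in K$. Thus $I\subseteq J$. ∎

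We use slopes to code an undirected graph $\Gamma$ without isolated vertices. Number its vertices $1,\dots,n$ and its edges $1,\dots,m$, and take $N\ge 2m+2$. For each vertex $u$, let
$$I_u=\{e\in[m]: e\text{ is incident to }u\}\ \cup\ \{m+1,\dots,2m-\deg u\}.$$
Each $I_u$ has size $m$. So every $Z_{I_u}$ has the same number $\ell=4N+1-2m$ of edges, and $\ell>n+2$ because $n\le 2m$.

**Proposition 3.2.** *$\mathsf{PHom}_{1/2}(\bigsqcup\mathsf{2WP},\mathsf{2WP})$ is #P-hard and has no FPRAS unless RP = NP.*

*Proof.* Take $N=2m+2$. Let $H=Z_{I_1}\overline{Z_{I_2}}Z_{I_3}\overline{Z_{I_4}}\cdots$, with $n$ slopes. Let $G$ be the disjoint union of the $Z_{\{e\}}$ for $e\in[m]$. By Lemma 3.1, $G$ maps to a possible world exactly when the vertices whose slopes are intact form a vertex cover of $\Gamma$. Hence
$$\#(G,H)=\sum_{U\text{ vertex cover}}(2^\ell-1)^{n-|U|}.$$
Modulo $2^\ell-2$, this is the number of vertex covers, which is at most $2^n<2^\ell-2$. This proves #P-hardness.

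Let $\tau$ be the minimum size of a vertex cover. The probability of $G$ lies between $2^{-\ell\tau}$ and $2^{n-\ell\tau}$. As $\ell>n+2$, an estimate within a factor 2 determines $\tau$. An FPRAS would thus give NP ⊆ BPP, and hence RP = NP. ∎

For one-way paths, we modify the reduction of [1, Proposition 3.3]. Extra query components force the presence of the edges that would otherwise need probability 1.

**Proposition 3.3.** *In the labeled setting, $\mathsf{PHom}_{1/2}(\bigsqcup\mathsf{1WP},\mathsf{1WP})$ is #P-hard.*

*Proof.* Let $a,b$ be distinct labels. For each edge $e\in[m]$ of $\Gamma$, with ends $i$ and $j$, set
$$U_e=b\,a^{n+2e-1}\,b\,a^{i},\qquad V_e=a^{j}\,b\,a^{n+2e}\,b.$$
The instance is $H=(U_1bV_1)\cdots(U_mbV_m)$. Call the letter between $U_e$ and $V_e$ the *switch* of $e$. The components of the query $G$ are all the words $U_e$ and $V_e$, and the words $ba^ib$ for $i\in[n]$.

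Each $U_e$ and each $V_e$ occurs exactly once in $H$. Together they require precisely that all edges other than the switches are present. In such a world, $ba^ib$ occurs exactly when the switch of some edge incident to $i$ is present. So $\#(G,H)$ is the number of edge covers of $\Gamma$. ∎

### 3.2 Tractability Results

The empty graph has *treedepth* 0. A graph has treedepth at most $d$ if each component has a vertex whose removal leaves that component with treedepth at most $d-1$. For fixed $d$, such vertices can be found in PTIME. Depth-first search shows that a graph whose paths have at most $d$ vertices has treedepth at most $d$. Bounded treedepth implies bounded treewidth.

A *$(t,d)$-graph* is a graph with a tuple of $t$ distinct *terminals* whose removal leaves treedepth at most $d$. Two such graphs are *equivalent* if there are homomorphisms in both directions that send the $i$-th terminal to the $i$-th terminal for all $i$. Extending these homomorphisms by the identity gives:

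$(\ast)$ *If $J$ and $J'$ are equivalent with the same terminals, and $D$ shares only terminals with them, then $J\cup D$ and $J'\cup D$ are equivalent.*

A *summary* of a probabilistic $(t,d)$-graph is a list of pairs $(J_i,p_i)$ with the following properties. The $J_i$ are pairwise inequivalent possible worlds. The number $p_i$ is the probability that the random world is equivalent to $J_i$. Finally, $\sum_ip_i=1$.

The first half of the next lemma adapts an argument of [18].

**Lemma 3.4.** *For fixed $t$ and $d$, the $(t,d)$-graphs fall into finitely many equivalence classes. A summary of a probabilistic $(t,d)$-graph can be computed in PTIME.*

*Proof.* We use induction on $d$, for all $t$ at once. For $d=0$ there are finitely many graphs.

Let $d>0$. For each component $C$ left after removing the terminals, define a *piece*: its vertices are $C$ and the terminals, and its edges are those incident to $C$. With a suitable vertex of $C$ as an extra terminal, a piece is a $(t+1,d-1)$-graph. So pieces fall into finitely many classes, and this remains true when we forget the extra terminal.

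Suppose that two $(t,d)$-graphs have the same labeled edges between terminals and the same *set* of classes of pieces. Then they are equivalent, since we can map each piece to an equivalent piece. This proves finiteness.

To compute a summary, start with the list of possible worlds of the graph induced on the terminals. Then add the pieces one at a time, computing a summary of each by induction. The pieces are edge-disjoint, hence independent. By $(\ast)$, we may combine two lists by forming all pairs $(J\cup J',pp')$. After each step we merge equivalent worlds, which we detect by (K1), and add their probabilities.

The lists thus keep a bounded length. Each number is the probability of a set of possible worlds, so it has polynomial size. ∎

**Proposition 3.5.** *If $\mathcal C$ does not host all paths, then $\mathsf{PHom}(\mathcal G,\vec{\mathcal C})$ reduces to $\mathsf{Hom}(\mathcal G,\vec{\mathcal C})$ for every query class $\mathcal G$.*

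*Proof.* The instances have bounded treedepth. Compute a summary with no terminals, and add the $p_i$ for which $G\leadsto J_i$. Each $J_i$ is a subgraph of the instance, so it belongs to $\vec{\mathcal C}$. ∎

For unrestricted queries we can say more.

**Corollary 3.6.** *$\mathsf{PHom}(\mathsf{All},\vec{\mathcal C})$ is in PTIME, or equivalent to an NP-complete problem, or #P-hard.*

*Proof.* If $\mathcal C$ hosts all paths, apply Proposition 3.2. Otherwise the problem is equivalent to $\mathsf{Hom}(\mathsf{All},\vec{\mathcal C})$. By Lemma 3.4 and (K1), we can replace the instance by one of finitely many representatives. The homomorphism problem to each fixed representative is in PTIME or NP-complete [8, 9]. Inputs with two labels on one ordered pair are always negative, so excluding them makes no difference. ∎

## 4 Connected Queries

Connected queries are tractable on paths by (K3). We show that combs and spiders are exactly what makes them #P-hard.

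### 4.1 Hardness Results

**Proposition 4.1.** *If $\mathcal C$ hosts all spiders or all combs, then $\mathsf{PHom}_{1/2}(\mathsf{2WP},\vec{\mathcal C})$ is #P-hard and has no FPRAS unless RP = NP. For combs, the instances used are polytrees of maximum degree 3.*

*Proof.* We keep the coding of $\Gamma$ from Section 3.1.

*Spiders.* Let $H$ consist of the slopes $Z_{I_u}$ with all feet identified, and let
$$G=Z_{\{1\}}\overline{Z_{\{1\}}}\cdots Z_{\{m\}}\overline{Z_{\{m\}}}.$$
By Lemma 3.1, $G$ maps to a possible world exactly when the intact slopes form a vertex cover. We conclude as in Proposition 3.2.

*Combs.* Take $N=2m+2+g$, $\alpha=2m+1$ and $\omega=2m+2$. Consider the path
$$W=\overline{Z_{\{\alpha\}}}\ \big(Z_{I_1}\overline{Z_\emptyset}\big)\cdots\big(Z_{I_n}\overline{Z_\emptyset}\big)\ Z_{\{\omega\}},$$
which is a range with $n+1$ distinct feet. To obtain $H$, add for each $u\in[n]$ an edge from the summit of $Z_{I_u}$ to a new vertex. We call it the *tooth* of $u$. The underlying graph is a $g$-spread subgraph of a comb, so $H\in\vec{\mathcal C}$.

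Let $R=(Z_\emptyset\overline{Z_\emptyset})^n$ and $T_e=Z_{\{e\}}\rightarrow\leftarrow\overline{Z_{\{e\}}}$. The query is
$$G=\overline{Z_{\{\alpha\}}}\ R\,T_1\,R\,T_2\cdots R\,T_m\,R\ Z_{\{\omega\}}.$$
We claim that $G$ maps to a possible world exactly when that world contains $W$ and its teeth form a vertex cover.

Suppose that there is a homomorphism. Both $G$ and $H$ have heights from 0 to $h+1$, so heights are preserved. Every slope of $G$ therefore maps into $W$. By Lemma 3.1, the first and last slopes of $G$ map onto the first and last slopes of $W$. The image is connected, so it contains all of $W$. In $T_e$, the slope $Z_{\{e\}}$ maps onto $Z_{I_u}$ for some end $u$ of $e$. The next edge must then map to the tooth of $u$.

Conversely, suppose that the world contains $W$ and that its teeth form a vertex cover. We can map $T_e$ to a closed walk that starts at the foot of $Z_{I_u}$, where $u$ is an end of $e$ whose tooth is present. Each factor $Z_\emptyset\overline{Z_\emptyset}$ can be mapped from a foot back to that foot, or to a neighbouring foot. So $R$ can join any two feet, and these maps combine into a homomorphism.

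Hence $\#(G,H)$ equals the number of vertex covers of $\Gamma$, and both claims follow from (K5). ∎

### 4.2 Tractability Results

Fix $k\ge3$. In the next two lemmas, $H$ is a connected undirected graph that has neither the $k$-comb nor the $k$-spider as a topological minor. A *branch vertex* is a vertex of degree at least 3. Rooting a tree at a leaf and counting root-to-leaf paths gives:

$(\ast\ast)$ *Let $\Delta\ge3$. A tree of maximum degree at most $\Delta$, in which every path has at most $b$ branch vertices, is a union of at most $\Delta^b$ paths.*

**Lemma 4.2.** *Every path of $H$ contains at most $f=80k^2(k+1)3^{k+1}+2$ branch vertices of $H$.*

*Proof.* Let $P$ be a path. We first show that every vertex $z$ has fewer than $2k^2$ neighbours on $P$. Otherwise, one of the at most two paths forming $P-z$ contains neighbours $y_1,\dots,y_{k^2}$ of $z$, in this order. The subpaths on $k$ vertices that start at $y_1,y_{k+1},\dots,y_{k^2-k+1}$ and go forward are disjoint. Together with $z$ they form a $k$-spider.

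Let $s$ be the number of inner vertices of $P$ that are branch vertices. For each of them, choose an incident edge that is not an edge of $P$. At least $s/2$ edges are chosen, and each vertex is incident to at most $2k^2$ of them. Greedily, we find a matching $M$ of at least $s/(8k^2)$ chosen edges.

The graph $P\cup M$ is connected, has maximum degree at most 3, and has at least $|M|$ vertices of degree 3. Its balls of radius 2 have at most 10 vertices. We can therefore select at least $|M|/10$ vertices of degree 3 whose closed neighbourhoods are disjoint. Their incident edges form a forest, which we extend to a spanning tree $T$ of $P\cup M$. Then $T$ has at least $s/(80k^2)$ branch vertices.

A path of $T$ has at most $k+1$ branch vertices of $T$, since $k$ inner ones would give a subdivided $k$-comb. By $(\ast\ast)$, $T$ has at most $(k+1)3^{k+1}$ branch vertices. The bound follows. ∎

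A *thread* is a path with at least one edge whose inner vertices have degree 2 in $H$.

**Lemma 4.3.** *Let $K=(f+1)k^f$. We can find in PTIME at most $K$ vertex-disjoint threads of $H$ such that, after deleting their edges, every path has at most $K$ vertices.*

*Proof.* If $H$ is a cycle, take the cycle minus one edge. Otherwise, let $B$ be the set of branch vertices. The components of $H-B$ are paths. Call such a component *long* if it has at least $k$ vertices. Our threads are the long components.

After their edges are deleted, a path consists of at most $f$ vertices of $B$ and at most $f+1$ stretches of fewer than $k$ other vertices. It thus has at most $K$ vertices.

It remains to count the long components, assuming that there is one. Extend their union to a spanning tree of $H$. Then repeatedly delete leaves that lie in no long component. The resulting tree $T$ contains all long components, and each leaf of $T$ is an end of one of them.

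Suppose that some vertex $z$ has degree at least $k$ in $T$. Then $z\in B$. The path from $z$ to any leaf traverses a whole long component, so it has at least $k$ edges. Taking leaves in $k$ different directions from $z$ gives a $k$-spider, which is impossible.

By $(\ast\ast)$ and Lemma 4.2, $T$ is therefore a union of at most $k^f$ paths. Each of these meets at most $f+1$ components of $H-B$. So there are at most $K$ long components. ∎

**Proposition 4.4.** *If $\mathcal C$ hosts neither all combs nor all spiders, then $\mathsf{PHom}(\mathcal G,\vec{\mathcal C})$ reduces to $\mathsf{Hom}(\mathcal G,\vec{\mathcal C})$ for every class $\mathcal G$ of connected queries.*

*Proof.* We compute the probability that $G$ has no homomorphism. As $G$ is connected, this probability is multiplicative over the components of the instance $H$. We may thus assume that $H$ is connected, and apply Lemma 4.3 with a fixed $k$.

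Let $H_0$ be $H$ without the edges and inner vertices of the threads. Take the ends of the threads as its terminals. By Lemma 3.4, we can compute a summary $(J_i,p_i)_i$ of $H_0$.

The *state* of a thread in a possible world either says that no edge is missing, or gives the first and last missing edges. There are $|H|^{O(K)}$ vectors $s$ of states, and the probability $\Pr(s)$ of each is an explicit product.

Given $s$, let $D_s$ consist of the thread edges that $s$ forces to be present. These are the intact threads and, in every other thread, the edges before the first missing edge and after the last one. If these two missing edges are distinct, call the subpath strictly between them a *middle*.

Conditioned on $s$, the edges of $H_0$ and of the middles are independent and keep their original probabilities. The world is the disjoint union of the worlds of the middles and of $J\cup D_s$, where $J$ is the world of $H_0$. Using $(\ast)$ and the connectivity of $G$, the probability of having no homomorphism is
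$$\sum_s\Pr(s)\Bigg(\sum_{i\,:\ G\,\not\leadsto\, J_i\cup D_s}p_i\Bigg)\prod_{M\text{ middle of }s}\big(1-\Pr(G\leadsto M)\big).$$
Each middle is a two-way path, so (K3) computes the last product. Each $J_i\cup D_s$ is a subgraph of $H$, so the oracle decides whether $G$ maps to it. ∎

## 5 One-Way Connected Queries

We now turn to $\mathsf{1WP}$ and $\mathsf{DWT}$ queries, for which slopes are not available.

### 5.1 Hardness Results

Let $\mathrm{is}(\Gamma)$ be the number of independent sets of $\Gamma$. Let $\Gamma^{(s)}$ be obtained from $\Gamma$ by replacing each edge with a path of $s$ edges. We need a standard interpolation lemma.

**Lemma 5.1.** *Fix $c\ge1$. It is #P-hard to compute $\mathrm{is}(\Gamma^{(s)})$, given a connected loopless planar 3-regular multigraph $\Gamma$ and a positive multiple $s$ of $c$ in unary.*

*Proof.* Let $\Gamma$ have $m$ edges, and let $A=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, indexed by $\{0,1\}$. Its eigenvalues are $\varphi,\psi=(1\pm\sqrt5)/2$. Then
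$$\mathrm{is}(\Gamma^{(s)})=\sum_{x\in\{0,1\}^{V(\Gamma)}}\ \prod_{uv\in E(\Gamma)}(A^s)_{x_ux_v}=\sum_{j=0}^m\gamma_j\,(\varphi^{m-j}\psi^j)^s,$$
where the $\gamma_j\in\mathbb Q(\sqrt5)$ do not depend on $s$.

The numbers $\varphi^{m-j}\psi^j$ have distinct non-zero absolute values. So the values at $s=c,2c,\dots,(m+1)c$ determine the $\gamma_j$ through a Vandermonde system. Setting $s=1$ then gives $\mathrm{is}(\Gamma)$. We conclude by (K5), since $\mathrm{is}$ is multiplicative over components. ∎

**Proposition 5.2.** *If $\mathcal C$ has unbounded treewidth, then $\mathsf{PHom}_{1/2}(\{\rightarrow\rightarrow\},\vec{\mathcal C})$ is #P-hard. The instances used are connected and have maximum degree 3.*

*Proof.* Apply Lemma 5.1 with $c=g+2$. Orient $\Gamma$ so that every in-degree is 1 or 2. To do so, add a vertex adjacent to all others, follow an Euler tour, and delete that vertex.

The instance $H$ has an edge $u^-\rightarrow u^+$ for each vertex $u$. For each oriented edge $(u,v)$, it has a directed path of $s-1$ edges from $u^+$ to $v^-$. The underlying graph is a $g$-spread subdivision of $\Gamma$, so $H\in\vec{\mathcal C}$ by (K4).

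The edges of $H$ correspond to the vertices of $\Gamma^{(s)}$. Two edges form a directed path exactly when the corresponding vertices are adjacent. So the number of worlds to which $\rightarrow\rightarrow$ does not map is $\mathrm{is}(\Gamma^{(s)})$. ∎

A one-way path query cannot make detours to force edges. In the next proof we count modulo $2^r-1$ instead. Since $2^{-r}\equiv1$, a block of $r$ edges that are always used together behaves like an edge of probability 1.

**Proposition 5.3.** *In the labeled setting, if $\mathcal C$ hosts all spiders or all long combs, then $\mathsf{PHom}_{1/2}(\mathsf{1WP},\vec{\mathcal C})$ is #P-hard. For long combs, the instances used are polytrees of maximum degree 3.*

*Proof.* Consider the problem of computing $\mathrm{is}(\Lambda)$ for $\Lambda=\Gamma^{(3)}$, where $\Gamma$ is a simple bipartite graph. It is #P-hard by Lemma 5.1 with $c=6$, because $\Gamma_0^{(6s)}=(\Gamma_0^{(2s)})^{(3)}$ and $\Gamma_0^{(2s)}$ is simple and bipartite.

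Let $\Gamma$ have parts $X,Y$ and edges $1,\dots,m$. In $\Lambda$, the edge $e=xy$ becomes a path $x,e',e'',y$. Let $N=|V(\Lambda)|$ and $r=N+g$. Identify the vertices of $\Gamma$ with distinct integers in $\{N+1,\dots,2N\}$.

*The query.* Put $k_0=4N+1$ and $k_{m+1}=4N+2$. For $e=xy$, put $k_e=x+y\le4N$. The query is the word
$$w=b\ a^{rk_0}\ b^r\ a^{rk_1}\ b^r\cdots b^r\ a^{rk_{m+1}}\ b.$$
For $0<i<k_t$, the *cut* $(t,i)$ splits $w$ after the first $ri$ letters of the run $a^{rk_t}$. Both factors of any cut have length congruent to 1 modulo $r$.

Consider the left factor of a cut $(t,i)$ with $t\geq 1$. Exactly two of its non-empty suffixes are prefixes of $w$: the factor itself, and $ba^{ri}$. Indeed, such a suffix starts with $ba$. If it contains a second $b$, then it starts with $ba^{rk_0}b$, which occurs only at the beginning of $w$.

Symmetrically, consider the right factor of a cut $(t,i)$ with $t\le m$. Exactly two of its non-empty prefixes are suffixes of $w$: the factor itself, and $a^{r(k_t-i)}b$.

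*Spiders.* The instance $H$ has a centre and one directed *leg* for each vertex of $\Lambda$. Each leg has its own cut, given in the table below. An *in-leg* ends at the centre and spells the left factor of its cut. An *out-leg* starts at the centre and spells the right factor.

A leg *offers* a cut if a part of it adjacent to the centre spells the factor of that cut on the leg's side. By the above, each leg offers its own cut and exactly one other. In the table, $e=xy$.

| Vertex | Leg | Own cut | Other cut offered |
|---|---|---|---|
| $x\in X$ | out | $(0,x)$ | $(m+1,\ x+1)$ |
| $e'$ | in | $(e,x)$ | $(0,x)$ |
| $e''$ | out | $(e,x)$ | $(m+1,\ 4N+2-y)$ |
| $y\in Y$ | in | $(m+1,\ 4N+2-y)$ | $(0,\ 4N+2-y)$ |

Every leg is shorter than $w$. So a match of $w$ is given by an in-leg and an out-leg that offer the same cut. Since $x+1<4N+2-y$ for all $x\in X$ and $y\in Y$, the matches correspond exactly to the edges $xe'$, $e'e''$ and $e''y$ of $\Lambda$.

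For $F\subseteq E(\Lambda)$, let $\mu(F)$ be the number of edges of $H$ used by the corresponding matches. Let $\nu(F)$ be the number of vertices of $\Lambda$ incident to $F$. These matches use $\nu(F)$ legs. In each such leg, their union is a segment of length 1 modulo $r$. Hence
$$\mu(F)\equiv\nu(F)\pmod r.\tag{1}$$
Inclusion–exclusion over the non-empty sets $F\subseteq E(\Lambda)$ gives
$$\#(w,H)=\sum_F(-1)^{|F|+1}2^{|E(H)|-\mu(F)},\qquad 2^N-\mathrm{is}(\Lambda)=\sum_F(-1)^{|F|+1}2^{N-\nu(F)}.$$
By (1), it follows that
$$2^N\,\#(w,H)\equiv2^{|E(H)|}\big(2^N-\mathrm{is}(\Lambda)\big)\pmod{2^r-1}.$$
The modulus is odd and $0\le2^N-\mathrm{is}(\Lambda)<2^r-1$. So we recover $\mathrm{is}(\Lambda)$.

*Long combs.* In every leg, more than $rN$ edges next to the centre have label $a$. Number the legs $1,\dots,N$. Let the $rz$ edges of leg $z$ nearest to the centre lie on one common directed $a$-path through the centre. The other edges of the leg stay private. The underlying graph is now a $g$-spread subgraph of a long comb.

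Every directed path still lies within an in-leg followed by an out-leg, so the matches are described as before. A match uses more than $rN$ edges of each of its two legs. A set $F$ of matches therefore uses a multiple of $r$ edges of the common path. In each of its $\nu(F)$ legs, it uses a number of private edges congruent to 1 modulo $r$. So (1) still holds, and we conclude in the same way. ∎

When the query may branch, ordinary combs are enough.

**Proposition 5.4.** *In the labeled setting, if $\mathcal C$ hosts all combs, then $\mathsf{PHom}_{1/2}(\mathsf{DWT},\vec{\mathcal C})$ and $\mathsf{PHom}_{1/2}(\mathsf{2WP},\vec{\mathcal C})$ are #P-hard, already on downward trees of maximum degree 3.*

*Proof.* Let $\Gamma$ be bipartite, with parts $X\sqcup Y=[n]$. For a non-empty set $S\subseteq[n+2]$, define a downward tree $D_S$. It is a directed $a$-path of $g\max S$ edges, with an outgoing $b$-edge at depth $gs$ for each $s\in S$.

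The instance $H$ consists of a *left* arm $D_{[n]\cup\{n+1\}}$ and a *right* arm $D_{[n]\cup\{n+2\}}$ with a common root. Its underlying graph is a $g$-spread subgraph of a comb. The query $G$ consists of $D_{Y\cup\{n+1\}}$, $D_{X\cup\{n+2\}}$, and $D_{\{x,y\}}$ for each edge $xy$, all with a common root.

Only the root of $H$ starts an $a$-path of $g(n+2)$ edges, so the root maps to the root. The first arm of $G$ must map to the left and the second to the right. These two arms force every edge, except the left $b$-edges indexed by $X$ and the right $b$-edges indexed by $Y$. The arm $D_{\{x,y\}}$ can then be mapped exactly when the left edge of $x$ or the right edge of $y$ is present. So $\#(G,H)$ is the number of vertex covers of $\Gamma$.

For $\mathsf{2WP}$, replace $G$ by the two-way path $G'$ that follows a depth-first tour of $G$. Clearly $G'\leadsto G$. In $H$, all in-degrees are at most 1. By induction from the leaves of $G$, a homomorphism from $G'$ to $H$ sends all visits of a vertex to the same place. So $G$ and $G'$ map to the same worlds. ∎

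### 5.2 Tractability Results

**Proposition 5.5.** *If $\mathcal C$ consists of forests and hosts neither all long combs nor all spiders, then $\mathsf{PHom}(\mathsf{1WP},\vec{\mathcal C})$ is in PTIME.*

*Proof.* Fix $k\ge3$ such that $\mathcal C$ hosts neither the long $k$-comb nor the $k$-spider. Let the query be $w_1\cdots w_m$. By (K2), we may assume that $m>2k$. We may also assume that $H$ is connected. We compute the probability that there is no match.

*The skeleton.* Root $H$ at any vertex, ignoring directions. Let $S$ be the subtree formed by the root and the vertices that have a descendant at distance $k$.

No vertex has $k$ children in $S$, since this would give a $k$-spider. No path from the root has $k$ vertices with two or more children in $S$, since this would give a subdivided long $k$-comb. So $S$ has at most $t=k^k+1$ leaves. A subtree of $S$ is determined by its at most $t$ leaves, so $S$ has polynomially many subtrees.

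For $v\in S$, the *tuft* of $v$ is its component in $H$ minus the edges of $S$. All its vertices are within distance $k$ of $v$. In a possible world, define two subsets of $\{0,\dots,k\}$:

- $I_v$ contains $i$ if a directed path of the tuft spells $w_1\cdots w_i$ and ends at $v$.
- $O_v$ contains $j$ if a directed path of the tuft starts at $v$ and spells $w_{m-j+1}\cdots w_m$.

The set $I_v$ depends only on tuft edges that point towards $v$, and $O_v$ only on those that point away from $v$. So all these random variables are independent. Lemma 3.4, with $v$ as the terminal, gives their distributions.

As $m>2k$, no match lies within a single tuft. So there is a match exactly when, for some $u,v\in S$, $i\in I_u$ and $j\in O_v$, a surviving directed path of $S$ from $u$ to $v$ spells $w_{i+1}\cdots w_{m-j}$.

*Intact subtrees.* For a subtree $S'$ of $S$, let $q(S')$ be the probability that no such path lies in $S'$, given that all edges of $S'$ are present. This is the probability that independent variables with bounded domains satisfy a set of binary constraints. There is a constraint between $I_u$ and $O_v$ only if $S'$ has a directed path from $u$ to $v$ with between $m-2k$ and $m$ edges. We show that the constraint graph has bounded treewidth. The usual dynamic programming on a tree decomposition then computes $q(S')$.

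Split $S'$ at every vertex of degree 2 that is a source or a sink. This gives subtrees, called *parts*, which share only leaves and are arranged in a tree. Each directed path of $S'$ lies in a single part. A part has at most $t$ leaves, and none of its vertices of degree 2 is a source or a sink. So a part is a union of at most $2t$ directed paths. For a height function $\eta$ of $H$, a part therefore has at most $2t$ vertices of each height.

Give $I_u$ the key $\eta(u)$, and give $O_v$ the key $\eta(v)-m$. Two variables joined by a constraint have keys that differ by at most $2k$. For each part, the windows of $2k+1$ consecutive keys give a path decomposition with bags of size at most $4t(2k+1)$. Add to each bag the at most $2t$ variables of the leaves of the part. Then link the decompositions of parts that share a vertex. The result is a tree decomposition of bounded width.

*Random skeleton edges.* For $v\in S$, let $F(v)$ be the probability that there is no match in the subtree of $H$ rooted at $v$. Condition on the surviving component $S'$ of $v$ in the part of $S$ below $v$. This gives
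$$F(v)=\sum_{S'}q(S')\prod_{e\in E(S')}\pi(e)\prod_{y}\big(1-\pi(e_y)\big)F(y).$$
Here $S'$ ranges over the subtrees of $S$ with top vertex $v$. The vertex $y$ ranges over the vertices of $S\setminus S'$ whose parent is in $S'$, and $e_y$ is the edge between $y$ and its parent. We evaluate this recurrence bottom-up in PTIME. ∎

The unlabeled case follows directly from [3].

**Proposition 5.6** ([3]). *In the unlabeled setting, if $\mathcal C$ has bounded treewidth, then $\mathsf{PHom}(\bigsqcup\mathsf{DWT},\vec{\mathcal C})$ is in PTIME.*

*Proof.* The query is equivalent to its longest directed path [1, proof of Proposition 5.5]. Let this path have $m$ edges. Add to the instance a source $s$ and a sink $t$, joined to all original vertices by edges of probability 1. The treewidth grows by at most 2. The query holds exactly when there is a directed walk of length at least $m+2$ from $s$ to $t$. By [3, Theorem 5.1], the probability of this event can be computed in PTIME on graphs of bounded treewidth. ∎

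## 6 Proofs of the Main Theorems

The problem $\mathsf{Hom}$ always reduces to $\mathsf{PHom}$, by setting all probabilities to 1. So the reductions of Propositions 3.5 and 4.4 are equivalences.

*Proof of Theorem 1.1.* Suppose first that $\mathcal Q$ contains all paths. Then $\mathcal G$ contains $\mathsf{2WP}$, and $\vec{\mathcal Q}$ contains $\bigsqcup\mathsf{2WP}$. If $\mathcal C$ is rich, Proposition 3.2 or 4.1 gives case 1. Otherwise, Proposition 3.5 or 4.4 gives case 3, whose last sentence follows from (K1).

Suppose now that $\mathcal Q$ omits some path. It then has bounded treedepth. By Lemma 3.4 and (K1), we can replace the query in PTIME by one of finitely many representatives. By (K2), the problem has an FPRAS, and it is in PTIME if $\mathcal C$ has bounded treewidth. If $\mathcal C$ has unbounded treewidth and $\mathcal Q$ contains the two-edge path, Proposition 5.2 gives case 2.

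Finally, suppose that $\mathcal Q$ omits the two-edge path. Every query then consists of disjoint edges and isolated vertices. It holds exactly when each of its labels appears on a surviving edge. These events are independent, so the problem is in PTIME. ∎

*Proof of Theorem 1.2.* Combine the propositions listed in Table 1 with the inclusions between query classes. For labeled $\mathsf{DWT}$, Proposition 5.3 handles spiders and Proposition 5.4 handles combs. All the query classes other than $\mathsf{Connected}$ and $\mathsf{All}$ consist of forests, so $\mathsf{Hom}$ is in PTIME for them by (K1). ∎

*Proof of Theorem 1.3.* Every hard case in the classification of [1] follows by inclusion from one of seven border cases. We have proved each of them with probabilities $1/2$ and maximum degree at most 3, taking for $\mathcal C$ the class of all graphs.

| Setting | Queries, instances | Proposition in [1] | Proposition here |
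|---|---|---|---|
| labeled | $\bigsqcup\mathsf{1WP}$, $\mathsf{1WP}$ | 3.3 | 3.3 |
| unlabeled | $\bigsqcup\mathsf{2WP}$, $\mathsf{2WP}$ | 3.4 | 3.2 |
| labeled | $\mathsf{1WP}$, $\mathsf{PT}$ | 4.1 | 5.3 |
| labeled | $\mathsf{DWT}$, $\mathsf{DWT}$ | 4.4 | 5.4 |
| labeled | $\mathsf{2WP}$, $\mathsf{DWT}$ | 4.5 | 5.4 |
| unlabeled | $\mathsf{1WP}$, $\mathsf{Connected}$ | 5.1 | 5.2 |
| unlabeled | $\mathsf{2WP}$, $\mathsf{PT}$ | 5.6 | 4.1 |

∎

## 7 Conclusion

We have classified probabilistic graph homomorphism for the orientations of every subgraph-closed query class and every admissible instance class. When the queries include all two-way paths, there is no middle ground. Either the probabilities cost nothing beyond homomorphism testing, or the problem is #P-hard and, unless RP = NP, has no FPRAS. Edges of probability 1 are never needed for these lower bounds.

**Future work.** Labeled $\mathsf{1WP}$ queries are completely classified here only on classes of forests. With cycles, Propositions 4.4 and 5.3 leave open the classes that host all combs but neither all long combs nor all spiders.

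For queries of unbounded treewidth, case 3 of Theorem 1.1 leaves a non-probabilistic problem, which we have classified only for $\mathsf{All}$. One could also extend the classification to instance classes with loops, with edges in both directions between two vertices, or with relations of higher arity.
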